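\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{latexsym}
\begin{document}
\pagestyle{headings}

\newcommand{\QED}{\hspace*{\fill}$\Box$}
\newcommand{\Con}{\textit{Con}}
\newcommand{\nmc}{\mathrel{|\!\!\sim}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cells}{\mathcal{C}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{The Cost of Shallow Unique Extensions\\ in Default Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Shallow Unique Extensions}
\institute{}
\maketitle

\begin{abstract}
Zhang showed that every cumulative consequence relation is represented by a
normal default structure with unique extensions, and that three iterations
suffice to build these extensions. His construction spends one new token on
each consistent set. We determine how many tokens shallow extensions must cost.

Take a structure on $n$ tokens, with trivial entailment, which already has
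unique extensions. For $2\le d\le n$, the number of tokens needed in the worst
case to represent its consequence relation with {\em unique extensions and $d$
iterations} is $d^{\Theta(n/d)}$. Thus constant depth can require exponentially
many tokens, and a polynomial number of tokens can force linear depth. The
lower bound is attained by explicit structures with $O(n^3)$ defaults. We also
prove a {\em hierarchy theorem}: for every fixed $d$, passing from $d+1$
iterations to $d$ while keeping extensions unique can require $2^{\Omega(n)}$
tokens. The lower bounds use no complexity assumption, and they allow the
representing structure an arbitrary entailment relation. Hence they also bound
the number of defaults in Reiter's normal default theories with unique
extensions. Uniqueness cannot be dropped from the token bounds: if several
extensions are allowed, two iterations and $n^2+1$ new tokens always suffice.
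\end{abstract}

\section*{Introduction}

{\em Default reasoning} proceeds in stages. A conclusion drawn by default
supplies the precondition of another default, whose conclusion may enable a
third. In Reiter's default logic \cite{reiter} the outcome of this iteration is
called an {\em extension}. It is natural to ask whether long iterations are
ever needed, or whether they only reflect the way in which the rules were
written. For monotonic reasoning the answer is easy: list every consequence as
a rule, and one iteration will do, with no change of vocabulary. For
nonmonotonic reasoning such a shortcut is unsafe, since it may also fire on a
larger set of premises from which its conclusion should not be drawn.

Zhang \cite{zhang} gave an answer in the setting of default structures, which
are Scott's information systems \cite{scott} equipped with normal defaults. He
proved that every consequence relation satisfying reflexivity and cautious cut
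is represented by skeptical inference in a default structure. If the relation
also satisfies cautious monotony, the extensions can be made unique. He
emphasized that his proofs use only {\em shallow extensions}, reached in at
most three iterations, and suggested that this helps to explain why default
reasoning need not be hard. His constructions, however, add a token for each
consistent set, so that $n$ tokens may become $n+2^n$.

In this paper we ask how much of this growth is the cost of shallowness itself.
To isolate that cost, we start from a finite structure with trivial entailment
which {\em already has unique extensions}. If depth is ignored, it needs no new
tokens at all. We then ask for a structure with the same consequences on the
old tokens, still with unique extensions, but of smaller depth. Here are the
results.

\begin{itemize}
\item {\em Every iteration counts.} For all $k,d\ge1$ there is such a structure,
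with $6k(d+1)$ tokens and depth at most $d+1$, for which unique extensions of
depth $d$ require at least $(3/2)^k/d$ tokens (Theorem~\ref{hierarchy}).

\item {\em The trade-off between size and depth.} For $2\le d\le n$, the
worst-case number $\tau(n,d)$ of tokens needed to bring such a structure on $n$
tokens to depth $d$, keeping extensions unique, satisfies
$$d^{\,n/(108d)}\;\le\;\tau(n,d)\;\le\;d^{\,9n/d}$$
(Theorem~\ref{tradeoff}). So for three iterations, or any other constant number
$d\ge2$, the size of Zhang's construction is optimal up to a constant factor in
the exponent. Polynomially many tokens suffice for all such structures only when
$d=\Omega(n)$.

\item {\em The limits of these bounds.} For finite cumulative relations, Zhang's
three iterations can be lowered to two (Theorem~\ref{two}), but in general not
to one if entailment is trivial (Example~\ref{one}). If several extensions are
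allowed, depth two is always possible with $n^2+1$ new tokens
(Theorem~\ref{many}).
\end{itemize}

The structures behind the trade-off have $O(n^3)$ defaults, and their
consequences can be computed in polynomial time by forward chaining. The lower
bounds therefore do not come from computational hardness. They count the
distinct {\em conclusions} of defaults in the representing structure, and they
leave its preconditions, its entailment relation and the consistency of its new
tokens unrestricted. For this reason they carry over to normal default theories
with unique extensions in classical propositional logic
(Corollary~\ref{classical}).

\bigskip

{\bf Related work}. The closest work is \cite{zhang} and its predecessor by
Zhang and Rounds \cite{zr}. We know of no earlier lower bound relating the size
of a default representation to its number of iterations. Marek, Treur and
Truszczy\'nski \cite{mtt} showed that every normal default theory has the same
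extensions as one without prerequisites. There the facts are fixed, whereas
here one set of defaults must serve all sets of premises. Cadoli, Donini,
Liberatore and Schaerf \cite{cdls} and Liberatore \cite{liberatore} study the
size of translations between nonmonotonic formalisms by complexity-theoretic
methods, with no restriction on depth. Trade-offs between rounds and other
resources are well known in communication complexity \cite{nw}, and Hellerstein
\cite{hellerstein} has recently proved one for layers of irrevocable choices, in
a different model. Two of our ingredients are borrowed. The three-token cycle
from which our examples are built is essentially the example of Kraus, Lehmann
and Magidor \cite{klm} of a cumulative relation violating their rule Loop. The
counting rests on the Sperner capacity of the cyclic triangle, determined by
Calderbank, Frankl, Graham, Li and Shepp \cite{cfgls} and by Blokhuis
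\cite{blokhuis}.

\section{Default structures and their depth}

This section fixes the terminology, following \cite{zhang}, and collects three
elementary lemmas. We write $[m]$ for $\{1,\dots,m\}$.

\subsection{Extensions and runs}

An {\em information system} $(A,\Con,\vdash)$ has a set $A$ of tokens, a family
$\Con$ of finite subsets of $A$, and a relation
${\vdash}\subseteq\Con\times A$. The family $\Con$ contains $\emptyset$ and all
singletons, and is closed under subsets. A set is {\em consistent} if all its
finite subsets lie in $\Con$. Scott's axioms for $\vdash$ say that
$$F(X):=\{a\mid Y\vdash a\text{ for some finite }Y\subseteq X\}$$
maps consistent sets to consistent sets and is inflationary, monotone and
idempotent. A {\em state} is a consistent set $x$ with $F(x)=x$.

A {\em normal default structure} $\underline A=(A,\Con,\Delta,\vdash)$ has in
addition a set $\Delta$ of defaults $\frac{X:a}{a}$, where $X\in\Con$ and
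$a\in A$. We write such a default as $X\Rightarrow a$, and call $X$ its
{\em precondition} and $a$ its {\em head}. All structures in this paper have
finitely many distinct heads. A structure is {\em plain} if $A$ is finite and
$\vdash$ is trivial, that is, $F(X)=X$.

\begin{definition}
For states $x$ and $E$, put $\phi_0(x,E)=x$ and
$$\begin{array}{l}
\phi_{i+1}(x,E)=F(\phi_i(x,E))\;\cup\\[.5ex]
\qquad\{a\mid (X\Rightarrow a)\in\Delta,\ X\subseteq\phi_i(x,E),\
E\cup\{a\}\text{ is consistent}\}.
\end{array}$$
The state $E$ is an extension of $x$ if $E=\bigcup_i\phi_i(x,E)$. An extension
of a consistent set $P$ means an extension of $F(P)$. The structure has
{\em unique extensions} if each state has exactly one. It has {\em depth at most
$d$} if $\phi_d(x,E)=E$ whenever $E$ is an extension of $x$.
\end{definition}

It is often easier to apply defaults one at a time. A set $T$ is a {\em run
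from $P$} if $P\cup T$ is consistent and $T$ can be listed as $t_1,\dots,t_m$,
with $m\ge0$, so that each $t_j$ is the head of a default with precondition in
$F(P\cup\{t_1,\dots,t_{j-1}\})$. A run is {\em complete} if no new token can be
appended to it. Every run is contained in a complete one. Runs correspond to
the processes of the operational semantics of default logic \cite{antoniou}.

Given an extension $E$ of $P$, define its {\em stages} by $T_0=\emptyset$ and
$$T_{i+1}=\{a\mid (X\Rightarrow a)\in\Delta,\ X\subseteq F(P\cup T_i),\
E\cup\{a\}\text{ is consistent}\}.$$

\begin{lemma}\label{runs}
The extensions of a consistent set $P$ are exactly the sets $F(P\cup T)$ with
$T$ a complete run from $P$. The stages of an extension $E$ satisfy
$T_i\subseteq T_{i+1}\subseteq E$ and $\phi_i(F(P),E)\subseteq F(P\cup T_i)$,
and every set between $T_i$ and $T_{i+1}$ is a run from $P$.
\end{lemma}

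\begin{proof}
Let $E$ be an extension of $P$. A precondition contained in $E$ is finite, so it
lies in some $\phi_j(F(P),E)$. Induction therefore gives $T_i\subseteq E$. The
other assertions about stages follow by induction from the definitions. Since
there are finitely many heads, $T_m=T_{m+1}$ for some $m$. Then
$E=F(P\cup T_m)$, and the run $T_m$ is complete.

Conversely, let $T$ be a complete run and $E=F(P\cup T)$. Completeness gives
$\phi_i(F(P),E)\subseteq E$ by induction on $i$. The union of these sets is
closed under $F$, and by induction along the run it contains $T$. So it equals
$E$.\QED
\end{proof}

In a plain structure, call a token $t\notin W$ {\em addable} to $W$ if
$W\cup\{t\}$ is consistent and $t$ is the head of a default with precondition in
$W$. By Lemma~\ref{runs}, the extensions of $W$ are the sets reached by adding
addable tokens, one at a time, until none is left. Our test for uniqueness is
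the usual diamond argument \cite{newman}.

\begin{lemma}\label{diamond}
Suppose that, in a plain structure, $W\cup\{t,t'\}$ is consistent whenever $t$
and $t'$ are addable to $W$. Then the structure has unique extensions.
\end{lemma}

\begin{proof}
Use downward induction on $W$. If nothing is addable, $W$ is its only extension.
Otherwise the extensions of $W$ are those of the sets $W\cup\{t\}$ with $t$
addable, and each of these sets has exactly one. For distinct addable $t,t'$,
the extension of $W\cup\{t,t'\}$ is an extension of both $W\cup\{t\}$ and
$W\cup\{t'\}$. So all these extensions coincide.\QED
\end{proof}

\subsection{Representations}

We describe a consequence relation $\nmc$ by the sets
$\widetilde P=\{a\mid P\nmc a\}$, and write $P\nmc Y$ for
$Y\subseteq\widetilde P$. For finite $A$, and $\Con$ as above, the triple
$(A,\Con,\nmc)$ is an {\em abstract nonmonotonic system} if
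$P\subseteq\widetilde P\in\Con$ for all $P\in\Con$ and {\em cautious cut} holds:
$$Q\subseteq P\subseteq\widetilde Q\quad\text{implies}\quad
\widetilde P\subseteq\widetilde Q.$$
The system is {\em cumulative} if the last inclusion is always an equality.
Every plain structure determines an abstract nonmonotonic system, in which
$\widetilde P$ is the intersection of the extensions of $P$ \cite{zr,zhang}. By
representing a plain structure we mean representing this system.

\begin{definition}\label{rep}
A normal default structure $\underline B$ {\em represents} $(A,\Con,\nmc)$ if
\begin{enumerate}
\item $B\supseteq A$, and a subset of $A$ is consistent in $\underline B$ exactly
when it lies in $\Con$;
\item for $P\in\Con$, the tokens of $A$ that lie in every extension of $P$ in
$\underline B$ are exactly those of $\widetilde P$.
\end{enumerate}
The representation is {\em deterministic} if each $P\in\Con$ has exactly one
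extension, denoted $E(P)$. It is a {\em deterministic $d$-step representation}
if moreover $\widetilde P\subseteq F(P\cup T_d)$ for each $P\in\Con$, where
$T_d$ is the $d$th stage of $E(P)$.
\end{definition}

By Lemma~\ref{runs}, a representation with unique extensions and depth at most
$d$ is a deterministic $d$-step representation. The latter notion asks less: it
concerns only premises and conclusions from $A$, and it does not charge for
entailment. We prove the lower bounds for this weaker notion.

\begin{lemma}\label{transfer}
In a deterministic representation, let $P\subseteq R\in\Con$.
\begin{enumerate}
\item A run $T$ from $P$ is contained in $E(R)$ if and only if $R\cup T$ is
consistent.
\item If $R\subseteq\widetilde P$, then $E(R)=E(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $R\cup T$ is consistent, then $T$ is a run from $R$. It is therefore
contained in an extension of $R$, and there is only one. The converse holds
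because $E(R)$ is consistent. For the second part (compare
\cite[Lemma 1]{zhang}), write $E(P)=F(P\cup T)$ with $T$ complete. As
$P\subseteq R\subseteq E(P)$, we have $F(R\cup T)=E(P)$, and $T$ is a complete
run from $R$ too.\QED
\end{proof}

\section{Shallow representations}

We begin with the upper bounds. The third iteration in Zhang's construction
serves only to collect labels of sets with the same consequences. It disappears
when these labels are merged.

\begin{theorem}\label{two}
Every finite cumulative system has a plain representation with unique
extensions and depth at most two.
\end{theorem}

\begin{proof}
Add a token $z_Y$ for each set $Y$ of the form $\widetilde P$. The consistent
sets are the subsets of the sets $Y\cup\{z_Y\}$. The defaults are
$P\Rightarrow z_{\widetilde P}$ for $P\in\Con$, and $\{z_Y\}\Rightarrow a$ for
$a\in Y$. A state containing $z_Y$ has the single extension $Y\cup\{z_Y\}$,
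reached in one iteration. A token addable to $P\in\Con$ has the form
$z_{\widetilde Q}$ with $Q\subseteq P\subseteq\widetilde Q$, so by cumulativity
it is $z_{\widetilde P}$. Hence $P$ has the single extension
$\widetilde P\cup\{z_{\widetilde P}\}$, reached in two iterations.\QED
\end{proof}

If several extensions are allowed, a label can be assembled from a small stock
of tokens within a single iteration. The number of defaults may still be
exponential.

\begin{theorem}\label{many}
Every abstract nonmonotonic system on $n$ tokens has a plain representation of
depth at most two with $n^2+1$ new tokens. Its extensions need not be unique.
\end{theorem}

\begin{proof}
Let $B=A\cup(A\times[n])\cup\{*\}$. The {\em code} of a nonempty $Q\in\Con$ is
$\code Q=Q\times\{|Q|\}$, and $\code\emptyset=\{*\}$. No code includes another.
Declare $W\subseteq B$ consistent if $W\cap A\in\Con$, if $W$ includes at most
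one code, and if $\code Q\subseteq W$ implies $W\cap A\subseteq\widetilde Q$.
This family is closed under subsets, contains the singletons, and agrees with
$\Con$ on $A$. The defaults are
$$\emptyset\Rightarrow *,\qquad \{a\}\Rightarrow(a,j),\qquad
\code Q\Rightarrow t,$$
for all $a\in A$, $j\in[n]$, $Q\in\Con$ and $t\in B$.

Let $E$ be an extension of a state $W$. If $\phi_1(W,E)$ includes a code, then
$\phi_2(W,E)=E$. If it does not, the first iteration has supplied no new
precondition, and $\phi_1(W,E)=E$. So the depth is at most two.

Now let $W=P\in\Con$, so that
$\phi_1(P,E)\subseteq P\cup(P\times[n])\cup\{*\}$. Suppose this set includes no
code. Then it equals $E$, and $\code P$ is the only code in $E\cup\code P$. So
$E\cup\code P$ is consistent, which forces $\code P\subseteq\phi_1(P,E)$, a
contradiction. Thus $E$ includes a code $\code Q$ with $Q\subseteq P$. The
consistency predicate and the defaults of the third kind give
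$E\cap A=\widetilde Q$. In particular $P\subseteq\widetilde Q$, so
$\widetilde P\subseteq E$ by cautious cut. Finally, $\code P$ is a run from $P$,
so $E\cap A=\widetilde P$ for some extension $E$.\QED
\end{proof}

To speed up a structure while keeping its extensions unique, we let one token
stand for a short run.

\begin{theorem}\label{speedup}
Let $\underline A$ be a plain structure with unique extensions and at most $n$
tokens, where $n\ge1$, and let $d\ge2$. Then $\underline A$ has a plain
representation with unique extensions, depth at most $d$, and at most
$(ed)^{\lceil n/(d-1)\rceil}$ tokens.
\end{theorem}

\begin{proof}
Put $\ell=\lceil n/(d-1)\rceil$ and $B=\{S\in\Con\mid 1\le|S|\le\ell\}$,
identifying $a\in A$ with $\{a\}$. Then
$|B|\le\sum_{j\le\ell}\binom nj\le(en/\ell)^\ell\le(ed)^\ell$. Call
$W\subseteq B$ consistent if $\bigcup W\in\Con$. For consistent $X\subseteq B$
and $S\in B$, include the default $X\Rightarrow S$ whenever
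$S\setminus\bigcup X$ is a run from $\bigcup X$ in $\underline A$.

Fix a state $W$ of $\underline B$. Let $Y$ be the extension of $\bigcup W$ in
$\underline A$, and let $Y^*=\{S\in B\mid S\subseteq Y\}$. We apply
Lemma~\ref{transfer} to $\underline A$, as a representation of itself. If
$W\subseteq V\subseteq Y^*$, then $\bigcup V$ has the extension $Y$. If $S$ is
addable to $V$ through $X\Rightarrow S$, then the run $S\setminus\bigcup X$ is
consistent with $\bigcup V$, so $S\subseteq Y$. Hence every extension $E$ of $W$
is contained in $Y^*$, and every token of $Y^*$ is consistent with $E$.

Let $U_i=\bigcup\phi_i(W,E)$. The extension of $U_i$ in $\underline A$ is $Y$, so
$Y\setminus U_i$ is a run from $U_i$. If this run is nonempty, its first
$\min(\ell,|Y\setminus U_i|)$ members form a token of $\phi_{i+1}(W,E)$.
Therefore $U_{d-1}=Y$. The defaults given by empty runs now yield
$\phi_d(W,E)=Y^*$. So $E=Y^*$, and $Y^*\cap A=Y$.\QED
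\end{proof}

\section{A hierarchy theorem}

Theorem~\ref{speedup} uses exponentially many tokens for each fixed $d$. One
might hope to do better when the given structure is only slightly too deep. The
next theorem rules this out.

\begin{theorem}\label{hierarchy}
For all $k,d\ge1$ there is a plain structure $\underline H_{k,d}$ with the
following properties:
\begin{enumerate}
\item it has $6k(d+1)$ tokens, unique extensions, and depth at most $d+1$;
\item each of its deterministic $d$-step representations has at least
$(3/2)^k/d$ distinct heads.
\end{enumerate}
\end{theorem}

Our structures are assembled from a finite set $\Cells$ of {\em cells}. A cell
$c$ has six tokens $u(c,a)$ and $v(c,a)$, where $a\in\Z_3$. The letter $w$ will
stand for either $u$ or $v$. The sets $\{w(c,0),w(c,1),w(c,2)\}$ are called
{\em triangles}, and they will always be inconsistent. Suppose that a consistent
set $W$ contains
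$$u(c,a),\quad u(c,a+1),\quad v(c,b),\quad v(c,b+1).$$
Then $W$ determines $a$ and $b$. We say that $c$ is {\em matched} in $W$ if
$a=b$, and {\em mismatched} if $a\ne b$. A cell may be neither, but it cannot be
both.

For $x\in\Z_3^{\Cells}$ put
$$Q(x)=\{u(c,x_c),\,v(c,x_c)\mid c\in\Cells\}.$$
For $J\subseteq\Cells$, let $x+J$ and $x-J$ be obtained from $x$ by adding or
subtracting $1$ in the coordinates of $J$. When $\Cells$ is partitioned into
{\em layers} $L_1,\dots,L_q$, we write $L_{>r}$, $L_{\ge r}$ and $L_{<r}$ for the
corresponding unions of layers.

We can now define $\underline H_{k,d}$. Its cells form $d+1$ layers of $k$ cells
each, and it has no other tokens. A set is consistent if it includes no
triangle. For each $c\in L_r$ and each consistent $X$ containing $w(c,a)$, there
is
\begin{itemize}
\item a {\em forward} default $X\Rightarrow w(c,a+1)$, if every cell of $L_{<r}$
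is matched in $X$;
\item a {\em backward} default $X\Rightarrow w(c,a-1)$, if some cell of $L_{<r}$
is mismatched in $X$.
\end{itemize}

\begin{lemma}\label{Hunique}
$\underline H_{k,d}$ has unique extensions and depth at most $d+1$.
\end{lemma}

\begin{proof}
Suppose $t,t'$ are addable to $W$ and $W\cup\{t,t'\}$ is inconsistent. Then
$\{t,t'\}=\{w(c,a+1),w(c,a-1)\}$, where $w(c,a)$ is the only token of its
triangle in $W$. So $w(c,a+1)$ comes from a forward default and $w(c,a-1)$ from a
backward one. Some cell is then both matched and mismatched in $W$, which is
impossible. Hence Lemma~\ref{diamond} applies.

Let $E$ be the extension of $W$. We show by induction on $r$ that $\phi_r(W,E)$
contains all tokens of $E$ from the first $r$ layers. Let $t\in E\setminus W$
belong to a cell of $L_r$. No default adds the first token of a triangle, so the
triangle of $t$ meets $E$ in $t$ and a token $t'\in W$. Take a default
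$X\Rightarrow t$ with $X\subseteq E$, and delete from $X$ everything except $t'$
and the tokens of $L_{<r}$. The result is again a default, and its precondition
lies in $\phi_{r-1}(W,E)$. So $t\in\phi_r(W,E)$.\QED
\end{proof}

\begin{example}\label{one}
Consider $\underline H_{1,1}$, with $L_1=\{c\}$ and $L_2=\{c'\}$. Let $P=Q(x)$,
where $x$ is the zero vector. From $P$ both cells move forward, so
$P\nmc u(c',1)$. From $R=P\cup\{u(c,2)\}$ the token $v(c,1)$ is added and $c$
becomes mismatched, so $R\nmc u(c',2)$.

A plain representation of depth one would need a default $X\Rightarrow u(c',1)$
with $X\subseteq P$. Then $u(c',1)$ would be addable to $R$, and some extension
of $R$ would include a whole triangle. So the depth in Theorems~\ref{two} and
\ref{many} cannot be lowered, however many tokens are used.
\end{example}

The example suggests how a representation could get ahead. It would need a
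single token certifying that no cell in a whole layer is going to be mismatched.
We shall prove that such tokens must exist, and that each can serve only a small
fraction of the vectors $x$. The argument is needed again in the next section,
so we isolate its hypotheses.

\begin{definition}\label{schedule}
Consider an abstract nonmonotonic system that contains the tokens of $\Cells$
and in which triangles are inconsistent. A {\em schedule} consists of a set $K$
of tokens and a partition of $\Cells$ into nonempty layers $L_1,\dots,L_q$ such
that, for every $x\in\Z_3^{\Cells}$,
\begin{description}
\item[{\rm(S1)}] $K\cup Q(x)$ is consistent, and $K\cup Q(x)\nmc Q(x+\Cells)$;
\item[{\rm(S2)}] $K\cup Q(x)\cup\{u(c,x_c-1)\}\nmc Q(x-L_{>r})$ whenever
$c\in L_r$.
\end{description}
\end{definition}

The premises in (S2) are consistent, by (S1) applied to $x-\Cells$.

\begin{lemma}\label{skip}
Fix a schedule with $q>d$ layers and a deterministic $d$-step representation.
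Write $E_y=E(K\cup Q(y))$. For every $x$ there are an index $r\in[d]$ and a head
$t\in E_x$ with the following property. If $J\subseteq L_{\ge r}$ is nonempty,
$t\in E_{x-J}$, and $L_s$ is the first layer that meets $J$, then
\begin{enumerate}
\item $s>r$, and
\item $t\in E_{x-J'}$ for every $J'\subseteq L_{>s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $P=K\cup Q(x)$ and $P_J=P\cup Q(x-J)$. By (S1), $K\cup Q(x-J)\nmc P_J$. So
Lemma~\ref{transfer}(2) gives $E(P_J)=E_{x-J}$. Say that a run $T$ from $P$
{\em tolerates} $J$ if $T\subseteq E_{x-J}$. By Lemma~\ref{transfer}(1), this
holds exactly when $P_J\cup T$ is consistent. We need two facts.
\begin{description}
\item[{\rm(a)}] If $T$ tolerates $J$, it tolerates every subset of $J$.
\item[{\rm(b)}] If $T$ tolerates $J$ and $J$ meets $L_s$, then $T$ tolerates
$L_{>s}$.
\end{description}
Fact (a) holds because $P_{J'}\subseteq P_J$ for $J'\subseteq J$. For (b), choose
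$c\in J\cap L_s$ and let $R=P\cup\{u(c,x_c-1)\}$. Since $R\subseteq P_J$, the set
$R\cup T$ is consistent, so $T\subseteq E(R)$. By (S2), the consistent set $E(R)$
also includes $P_{L_{>s}}$.

Let $T_0,T_1,\dots$ be the stages of $E(P)$. The empty run $T_0$ tolerates
$L_{>0}$. The run $T_d$ does not tolerate $L_{>d}$. Indeed, for $c\in L_q$ the
set $F(P\cup T_d)$ contains $u(c,x_c)$ and $u(c,x_c+1)$, while $P_{L_{>d}}$
contains $u(c,x_c-1)$. Hence there is $r\in[d]$ such that $T_{r-1}$ tolerates
$L_{\ge r}$ and $T_r$ does not tolerate $L_{>r}$. Choose
$t\in T_r\setminus E_{x-L_{>r}}$. By Lemma~\ref{runs}, $t\in E_x$ and
$T=T_{r-1}\cup\{t\}$ is a run from $P$. This run does not tolerate $L_{>r}$.

Now let $J$ and $s$ be as in the statement. By (a) we have
$T_{r-1}\subseteq E_{x-J}$, so $T$ tolerates $J$. By (b), $T$ tolerates $L_{>s}$.
This excludes $s=r$, and together with (a) it gives the second assertion.\QED
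\end{proof}

The last ingredient is the bound of \cite{cfgls,blokhuis} on the Sperner
capacity of the cyclic triangle. We include Blokhuis's short proof.

\begin{lemma}\label{sperner}
Let $S\subseteq\Z_3^{\Cells}$ and $M\subseteq\Cells$. Suppose that $x-J\notin S$
whenever $x\in S$ and $\emptyset\ne J\subseteq M$. Then $S$ contains at most a
fraction $(2/3)^{|M|}$ of $\Z_3^{\Cells}$.
\end{lemma}

\begin{proof}
By fixing the coordinates outside $M$, we may assume $M=\Cells$. For $x\in S$
consider the polynomial $f_x(y)=\prod_{c\in M}(y_c-x_c-1)$ over the field $\Z_3$.
It is nonzero exactly at the points $x-J$ with $J\subseteq M$. Within $S$ it is
therefore nonzero only at $x$. So the $f_x$ are linearly independent. They are
multilinear, and hence there are at most $2^{|M|}$ of them.\QED
\end{proof}

\begin{proof}[Theorem~\ref{hierarchy}]
The first item is Lemma~\ref{Hunique}. For the second, we check that
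$K=\emptyset$ and the $d+1$ layers form a schedule. Since extensions are unique,
it is enough to exhibit runs. From $Q(x)$, apply the forward defaults layer by
layer. Every cell becomes matched, and we obtain (S1). From
$Q(x)\cup\{u(c,x_c-1)\}$ with $c\in L_r$, do the same in $L_{<r}$ and then add
$v(c,x_c+1)$. Now $c$ is mismatched, and the backward defaults in $L_{>r}$ give
(S2).

Take a deterministic $d$-step representation with $h$ heads, and assign to each
$x$ a pair $(r,t)$ by Lemma~\ref{skip}. Suppose that $x$ and $x-J$ both receive
$(r,t)$, where $\emptyset\ne J\subseteq L_r$. Then $t\in E_{x-J}$, contrary to
the first assertion of that lemma. By Lemma~\ref{sperner}, each pair is therefore
assigned to at most a fraction $(2/3)^k$ of the vectors. Hence
$dh(2/3)^k\ge1$.\QED
\end{proof}

\section{The trade-off between size and depth}

For $2\le d\le n$, let $\tau(n,d)$ be the least $m$ such that every plain
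structure with unique extensions and at most $n$ tokens has a plain
representation with unique extensions, depth at most $d$, and at most $m$ tokens.

\begin{theorem}\label{tradeoff}
For $2\le d\le n$,
$$d^{\,n/(108d)}\;\le\;\tau(n,d)\;\le\;d^{\,9n/d}.$$
\end{theorem}

Theorem~\ref{hierarchy} falls short of this by a factor $\log d$ in the exponent.
Its structures also have exponentially many defaults. The following result
removes both defects.

\begin{theorem}\label{rings}
For all $k,d\ge2$ there is a plain structure $\underline R_{k,d}$ with the
following properties:
\begin{enumerate}
\item it has $n=36kd$ tokens and $O(n^3)$ defaults, and its minimal inconsistent
sets have at most three tokens;
\item it has unique extensions;
\item each of its deterministic $d$-step representations has at least $d^{k-1}$
distinct heads.
\end{enumerate}
\end{theorem}

The idea is to let the premises choose the schedule. The cells are arranged in
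$k$ rings, and a pointer in each ring says where to start. If all cells turn out
to be matched, {\em all} pointers are concluded, so the extension retains no
trace of the choice. A representation must then find tokens for every choice of
pointers, and we shall see that few choices can share a token.

Let $q=4d$ and $\Cells=[k]\times\Z_q$. Besides the $6kq$ tokens of the cells,
$\underline R_{k,d}$ has pointers $p(g,i)$, success tokens $o(g,r)$ and failure
tokens $f(g,r)$, for $g\in[k]$, $i\in\Z_q$ and $r\in[q]$. This makes $9kq=36kd$
tokens. Put $O_0=\emptyset$ and $O_r=\{o(g,r)\mid g\in[k]\}$. A set is consistent
if it includes none of the following {\em conflicts}:
\begin{description}
\item[{\rm(C1)}] a triangle;
\item[{\rm(C2)}] $\{f(g,r),o(g,s)\}$ with $s\ge r$;
\item[{\rm(C3)}] $\{f(g,r),p(g',i),p(g',j)\}$ with $i\ne j$ and $g,g'$ arbitrary.
\end{description}
The defaults are as follows, where $g,g'\in[k]$, $i\in\Z_q$, $r,s\in[q]$,
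$a,b\in\Z_3$, and $c$ denotes the cell $(g,i+r)$:
\begin{description}
\item[{\rm(D1)}] $O_{r-1}\cup\{p(g,i),w(c,a)\}\Rightarrow w(c,a+1)$;
\item[{\rm(D2)}]
$O_{r-1}\cup\{p(g,i),u(c,a),u(c,a+1),v(c,b),v(c,b+1)\}\Rightarrow t$, where
$t=o(g,r)$ if $a=b$, and $t=f(g,r)$ if $a\ne b$;
\item[{\rm(D3)}] $\{f(g',s),p(g,i),w(c,a)\}\Rightarrow w(c,a-1)$, for $s<r$;
\item[{\rm(D4)}] $O_q\Rightarrow p(g,i)$.
\end{description}
All the preconditions are consistent, and there are $O(k^2q^3)$ defaults. So the
first item of Theorem~\ref{rings} holds. The next two lemmas describe the
extensions.

\begin{lemma}\label{Runique}
$\underline R_{k,d}$ has unique extensions.
\end{lemma}

\begin{proof}
We use Lemma~\ref{diamond}. Suppose that $t,t'$ are addable to $W$ and that
$W\cup\{t,t'\}$ includes a conflict. Then $t\ne t'$, and the conflict contains
both.

Suppose it is a triangle, with third token $w(c,a)\in W$ and $c=(g,j)$. Then
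$w(c,a+1)$ comes from (D1), so $W$ includes $O_{r-1}\cup\{p(g,i)\}$ with
$i+r=j$. Also $w(c,a-1)$ comes from (D3), so $W$ contains $f(g',s)$ and
$p(g,i')$ with $i'+r'=j$ and $s<r'$. By (C3) we have $i=i'$, and hence $r=r'$.
But then $W$ includes the conflict $\{f(g',s),o(g',r-1)\}$.

Suppose next that $\{t,t'\}=\{f(g,r),o(g,s)\}$ with $s\ge r$. If $s>r$, the
precondition for $o(g,s)$ puts $o(g,s-1)$ in $W$, so $f(g,r)$ is not addable.
Let $s=r$. Since $W\cup\{f(g,r)\}$ is consistent, $W$ has only one pointer in
ring $g$. The two defaults (D2) therefore refer to the same cell, which is both
matched and mismatched.

Finally, suppose the conflict is of type (C3). One of $t,t'$ is a pointer, so
$O_q\subseteq W$. The failure token of the conflict belongs to $W$ or is addable
to $W$. Both possibilities are excluded by (C2).\QED
\end{proof}

For $\pi\in\Z_q^k$ and $r\in[q]$, define
$$K^\pi=\{p(g,\pi_g)\mid g\in[k]\},\qquad
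L^\pi_r=\{(g,\pi_g+r)\mid g\in[k]\}.$$

\begin{lemma}\label{forget}
For every $\pi$, the set $K^\pi$ and the layers $L^\pi_1,\dots,L^\pi_q$ form a
schedule for $\underline R_{k,d}$. In any deterministic representation of
$\underline R_{k,d}$, the extension $E_x=E(K^\pi\cup Q(x))$ does not depend on
$\pi$.
\end{lemma}

\begin{proof}
Start from the consistent set $K^\pi\cup Q(x)$. For $r=1,\dots,q$ in turn, apply
(D1) to both triangles of each cell of $L^\pi_r$, and then obtain $O_r$ by (D2).
Then apply (D4) to obtain the set $K^*$ of all pointers. No failure token has
been added and no triangle has been filled, so this is a run. It proves (S1),
and also $K^\pi\cup Q(x)\nmc K^*$. By Lemma~\ref{transfer}(2),
$E(K^\pi\cup Q(x))=E(K^*\cup Q(x))$, which does not depend on $\pi$.

For (S2), let $c=(g,\pi_g+r)$ and add $u(c,x_c-1)$ to the premises. Treat the
first $r-1$ layers as before. Add $v(c,x_c+1)$ by (D1), and then $f(g,r)$ by
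(D2). This is consistent, because each ring has one pointer and no $o(g,s)$ with
$s\ge r$ is present. Now (D3) moves every cell of $L^\pi_{>r}$ backward.\QED
\end{proof}

\begin{proof}[Theorem~\ref{rings}]
Only the third item remains. Take a deterministic $d$-step representation with
$h$ heads. For each pair $(x,\pi)$, apply Lemma~\ref{skip} to the schedule of
$\pi$, and fix the resulting index $r\le d$ and head $t\in E_x$. We say that $t$
{\em serves} $(x,\pi)$. Put
$$M^\pi=L^\pi_{d+1}\cup\dots\cup L^\pi_{2d}.$$
Call the pair {\em long} if $t\notin E_{x-J}$ for every nonempty
$J\subseteq M^\pi$, and {\em short} otherwise. We bound the fraction of all pairs
that one head $t$ can serve.

{\em Long pairs.} Fix $\pi$, and let $S$ be the set of $x$ such that $(x,\pi)$ is
long and served by $t$. Since $t\in E_y$ for every $y\in S$, the hypothesis of
Lemma~\ref{sperner} holds with $M=M^\pi$. So the long pairs served by $t$ form at
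most a fraction $(2/3)^{kd}$ of all pairs.

{\em Short pairs.} Fix $x$, and let
$$N=\{c\in\Cells\mid t\notin E_{x-\{c\}}\}.$$
By Lemma~\ref{forget}, this set depends only on $x$ and $t$. Call $j\in\Z_q$ an
{\em end} of ring $g$ if $(g,j)\in N$ and none of $(g,j+1),\dots,(g,j+2d)$ lies
in $N$. Of two distinct positions in $\Z_{4d}$, one follows the other within $2d$
steps. So each ring has at most one end.

Suppose that $(x,\pi)$ is short and served by $t$, with index $r$. Let $s$ be
least such that $t\in E_{x-J}$ for some $J\subseteq L^\pi_{\ge r}$ meeting
$L^\pi_s$. Since the pair is short, $s$ exists and $s\le2d$. Lemma~\ref{skip}
gives $s>r$ and $N\cap L^\pi_{>s}=\emptyset$. As $s-1\ge r$, the minimality of
$s$ gives $L^\pi_{s-1}\subseteq N$. At least $2d$ layers follow $L^\pi_s$. Hence
$\pi_g+s$ is the end of ring $g$ if $(g,\pi_g+s)\in N$, and otherwise
$\pi_g+s-1$ is. Given $N$, there are thus at most $2d$ choices for $s$, and then
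two choices for each $\pi_g$. So the short pairs served by $t$ form at most a
fraction $2d\cdot2^k/(4d)^k=(2d)^{1-k}$ of all pairs.

Every pair is served by some head. Using $(3/2)^d\ge d$ and $k,d\ge2$, we obtain
$$1\;\le\;h\bigl((2/3)^{kd}+(2d)^{1-k}\bigr)
\;\le\;h\bigl(d^{-k}+(2d)^{1-k}\bigr)\;\le\;h\,d^{1-k}.$$
Therefore $h\ge d^{k-1}$.\QED
\end{proof}

\begin{proof}[Theorem~\ref{tradeoff}]
The upper bound follows from Theorem~\ref{speedup}, because $ed\le d^3$ and
$\lceil n/(d-1)\rceil\le3n/d$. For the lower bound put $y=n/(36d)$. If $y\le3$,
then $\tau(n,d)\ge n\ge d\ge d^{y/3}$, since a representation keeps the old
tokens. If $y>3$, apply Theorem~\ref{rings} with $k=\lfloor y\rfloor$, and note
that $k-1\ge y-2\ge y/3$.\QED
\end{proof}

We finish by returning to Reiter's logic. A plain structure is itself a
propositional normal default theory: its tokens are the atoms, its preconditions
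are conjunctions, and each minimal inconsistent set becomes a negative clause.
In particular, $\underline R_{k,d}$ is a theory of polynomial size. The lower
bounds persist when the representing theory may use arbitrary formulas and new
atoms.

\begin{corollary}\label{classical}
Let $\underline A$ be $\underline H_{k,d}$ or $\underline R_{k,d}$, and regard
its tokens as atoms. Let $(W,D)$ be a propositional normal default theory with
$D$ finite, possibly over more atoms. Suppose that, for every $P\subseteq A$,
\begin{itemize}
\item $W\cup P$ is satisfiable if and only if $P\in\Con$;
\item if $P\in\Con$, then $(W\cup P,D)$ has exactly one extension, its atoms from
$A$ are exactly those of $\widetilde P$, and all of them appear within $d$ steps
of Reiter's iteration.
\end{itemize}
Then $|D|\ge(3/2)^k/d$ for $\underline H_{k,d}$, and $|D|\ge d^{k-1}$ for
$\underline R_{k,d}$.
\end{corollary}

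\begin{proof}
Take as tokens the formulas that are satisfiable together with $W$, with
classical consistency and entailment relative to $W$. Discard the defaults whose
prerequisite or consequent is not a token, since they never fire in a consistent
extension. Reiter's iteration \cite[Theorem 2.1]{reiter} starts from $W\cup P$
and otherwise follows the recursion for $\phi_i$. So $\phi_i(F(P),E)$ lies
between his $i$th and $(i+1)$st sets. The two notions of extension therefore
agree, and we have a deterministic $d$-step representation with at most $|D|$
heads. Now apply Theorem~\ref{hierarchy} or Theorem~\ref{rings}.\QED
\end{proof}

\begin{thebibliography}{99}

\bibitem{antoniou}
G. Antoniou. A tutorial on default logics.
{\em ACM Computing Surveys} 31 (1999), 337--359.

\bibitem{blokhuis}
A. Blokhuis. On the Sperner capacity of the cyclic triangle.
{\em Journal of Algebraic Combinatorics} 2 (1993), 123--124.

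\bibitem{cdls}
M. Cadoli, F. M. Donini, P. Liberatore and M. Schaerf. Space efficiency of
propositional knowledge representation formalisms.
{\em Journal of Artificial Intelligence Research} 13 (2000), 1--31.

\bibitem{cfgls}
A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li and L. A. Shepp. The
Sperner capacity of linear and nonlinear codes for the cyclic triangle.
{\em Journal of Algebraic Combinatorics} 2 (1993), 31--48.

\bibitem{hellerstein}
J. M. Hellerstein. On the complexity of determinations. arXiv:2603.28031, 2026.

\bibitem{klm}
S. Kraus, D. Lehmann and M. Magidor. Nonmonotonic reasoning, preferential models
and cumulative logics. {\em Artificial Intelligence} 44 (1990), 167--207.

\bibitem{liberatore}
P. Liberatore. Where fail-safe default logics fail. arXiv:cs/0403032, 2004.

\bibitem{mtt}
V. W. Marek, J. Treur and M. Truszczy\'nski. Representation theory for default
logic. {\em Annals of Mathematics and Artificial Intelligence} 21 (1997),
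343--358.

\bibitem{newman}
M. H. A. Newman. On theories with a combinatorial definition of ``equivalence''.
{\em Annals of Mathematics} 43 (1942), 223--243.

\bibitem{nw}
N. Nisan and A. Wigderson. Rounds in communication complexity revisited.
{\em SIAM Journal on Computing} 22 (1993), 211--219.

\bibitem{reiter}
R. Reiter. A logic for default reasoning.
{\em Artificial Intelligence} 13 (1980), 81--132.

\bibitem{scott}
D. S. Scott. Domains for denotational semantics. In {\em Automata, Languages and
Programming}, LNCS 140, Springer, 1982, 577--613.

\bibitem{zhang}
G.-Q. Zhang. Axiomatic aspects of default inference. In {\em Proceedings of PCL
2002}. arXiv:cs/0207087.

\bibitem{zr}
G.-Q. Zhang and W. C. Rounds. Nonmonotonic consequences in default domain theory.
{\em Annals of Mathematics and Artificial Intelligence} 20 (1997), 227--265.

\end{thebibliography}

\end{document}
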